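# Trace Reconstruction on Trees: Linear Information down to the Kesten–Stigum Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random binary string of length $n$ evolves down a known complete $d$-ary tree. Every edge applies deletions, substitutions and geometric runs of insertions at known constant rates, balanced so that the expected length is preserved. Only the unaligned strings at the leaves are observed. Let $\theta$ be the probability that a letter crosses an edge untouched. We prove that whenever $d\theta^2>1$, the leaves carry $\Omega(n)$ bits of information about the root, uniformly in the depth. Under the same condition, sibling subtrees of any height can be aligned with bounded error, in the sense of mean leaf positions. The condition is optimal apart from the case of equality: if $d\theta^2<1$, only $O(1)$ bits remain as the depth grows. The earlier guarantee for ancestral sequences, due to Andoni, Daskalakis, Hassidim and Roch, needed insertion and deletion rates polynomially small in $n$. Our results are information-theoretic, and we make no claim about running time.

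## 1 Introduction

In trace reconstruction one infers a string from copies damaged by deletions, and possibly by insertions and substitutions. The problem models the recovery of an ancestral DNA sequence. As McGregor, Price and Vorotnikova [14] point out, the model simplifies biology by treating the descendants as independent. Real descendants are related by a tree, and each may be so distant from the ancestor that it shares almost no letters with it.

We remove the independence assumption. A random string $x$ of length $n$ is placed at the root of a $d$-ary tree of depth $h$, and every child receives a trace of its parent. How much of $x$ can be learned from the leaves when $h$ is large?

With substitutions alone the answer is classical. The positions evolve independently, and each leaves a non-vanishing amount of information exactly when $d\theta^2>1$. This is the *Kesten–Stigum bound* [7, 13]. Insertions and deletions destroy the decomposition into positions. The same condition still lets us estimate the total number of ones, but that is a single statistic. To learn a linear number of bits we must align the leaves. Near the bound, ancestral estimates are mostly noise, and any error in aligning them is incurred again in each of the $h$ generations.

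**Previous Work.** For independent traces of a random string, Batu et al. [2] and Viswanathan and Swaminathan [18] handled insertion or deletion rates of order $1/\log n$. Holenstein et al. [12] handled small constant deletion rates. McGregor et al. [14] obtained a sub-polynomial number of traces over logarithmic alphabets by matching short substrings, and Holden et al. [11] did so for binary strings at all constant rates. Chase and Peres [4] showed that a constant number of deletion traces gives an approximate reconstruction. Burudgunte et al. [3] recently gave a quasipolynomial bound for arbitrary strings.

The problem on a tree was posed by Andoni et al. [1]. For large $d$ they efficiently recover most letters of the root, provided that $\theta^2\ge C\log d/d$ and the insertion and deletion rates are $O(n^{-2/3}/\log N)$, where $N$ is the number of leaves. Ganesh and Zhang [10], building on Daskalakis and Roch [5], allow constant rates up to the Kesten–Stigum bound. Their goal is to learn the tree, and what they estimate about an ancestor is its sums over fewer than $\sqrt n$ long blocks. Fan and Roch [9] study consistent root estimation on increasingly dense trees of bounded height. To our knowledge, no earlier result gives linear information at constant rates and unbounded depth.

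**Our Results.** We use the insertion-deletion-substitution channel of [14, 18], with insertions and deletions balanced. Let $I_h(n)$ be the mutual information between the root and the leaves. Our main result (Theorem 1) is that
$$d\theta^2>1\quad\Longrightarrow\quad I_h(n)\ge cn\quad\text{for all } h \text{ and all } n\ge n_0,$$
where $c>0$ and $n_0$ depend only on $d$ and the channel. For example, on a binary tree without substitutions, the deletion probability may be any constant below $1-1/\sqrt2\approx0.29$. The constant $c$ that we obtain is very small. The result extends to every alphabet of even size by mapping half of the letters to each bit.

The proof rests on an alignment theorem (Theorem 2). Given the mean position of a point of the root over all leaves, we can find its mean position below each child to within a constant, with probability close to 1, at any depth.

To show that the hypothesis cannot be relaxed, we add a short contraction argument in the style of Evans and Schulman [8]. It gives $I_h(n)\le\beta^hn+O(1)$ with $\beta<1$ when $d\theta^2<1$ (Theorem 3). We do not treat $d\theta^2=1$ or unbalanced channels.

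Some ingredients are borrowed. Correlating block sums is an idea from [5, 10, 11], and refining a coarse alignment appears in [11]. Oscillating linear statistics were used in [6, 15], and reading a delay from a phase is standard in communications. Our contribution is a way to keep such statistics accurate for arbitrarily many generations while aligning with the same data.

## 2 Preliminaries and Terminology

Letters are $\pm1$. Fix $0<p<1$ and $0\le\alpha<1$. For each input letter, the channel first emits a geometric number of uniform letters, with mean $p$. It then deletes the input letter with probability $p$. Otherwise it emits the letter, after replacing it by a uniform letter with probability $\alpha$. Thus $\theta=(1-p)(1-\alpha)$.

Equivalently, the channel makes independent *moves* insert, delete and copy, with probabilities proportional to $p$, $p$ and $1-p$. Exchanging the first two moves preserves their law. Hence the channel is its own time reversal on uniform one-sided infinite strings.

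The number $W_r$ of letters that one letter generates along a path of $r$ edges has mean 1 and variance $2pr$. By Cauchy–Schwarz, $\Pr[W_r>0]\ge1/(1+2pr)$.

**Two-Sided Strings.** An observer can simulate the evolution of random flanks and attach them to the leaves. So until Section 4 we index all strings by $\mathbb Z$, with letters of positive index generating those of positive index. Write $x^u$ for the string at node $u$. It is uniform and independent of the moves above $u$.

*Cut $i$* is the gap after letter $i$. If $z$ is a descendant of the node under consideration, $a_z(i)$ is the cut of $x^z$ that corresponds to cut $i$. For a node $u$, put
$$\varphi_u(i)=\operatorname{avg}_y a_y(i),$$
where $y$ ranges over the leaves below $u$. If $u$ ranges over the descendants of $v$ at a fixed depth, then $\varphi_v(i)=\operatorname{avg}_u\varphi_u(a_u(i))$.

The *configuration* at $u$ consists of $x^u$ and all channel randomness below $u$. Let $T^i$ move the origin of $x^u$ to cut $i$, and the origin of each descendant $z$ to $a_z(i)$. This preserves the law of the configuration. If $U$ is a function of a configuration, $U^u$ denotes its value at $u$.

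**Notation.** Logarithms are natural, and constants depend only on $d,p,\alpha$ unless stated otherwise. We write $\|U\|_m$ for the $L^m$ norm of a random variable, and $O_m(\varepsilon)$ for a variable with $L^m$ norm $O(\varepsilon)$. For sequences, $\|F\|$ and $O(\varepsilon)$ refer to the Euclidean norm.

We use two standard inequalities for $m\ge2$. A polynomial $f$ of degree $j$ in independent signs has $\|f\|_m\le m^{j/2}\|f\|_2$ (hypercontractivity [16]). Independent centered variables satisfy [17]
$$\Big\|\sum_i\xi_i\Big\|_m^2\le m\sum_i\|\xi_i\|_m^2. \tag{1}$$

**Lemma 1.** *For $m\ge2$ and a node $u$ of any height, $\|\varphi_u(i)-i\|_m\le Cm^4\sqrt{|i|}$. If $z$ is $r\ge1$ levels below $u$, then $\|a_z(i)-i\|_m\le Cm^4r^2\sqrt{|i|}$.*

*Proof.* Let $\overline W_j$ be the number of letters generated by one letter, averaged over all nodes $j$ levels down. Applying (1) conditionally gives
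$$\|\overline W_{j+1}-\overline W_j\|_m\le Cm^{3/2}d^{-j/2}\|\overline W_j\|_m^{1/2}.$$
Hence $\sup_j\|\overline W_j\|_m\le Cm^3$. The same computation with $d=1$ gives $\|W_r\|_m\le Cm^3r^2$. Now apply (1) to $|i|$ independent copies. □

**Lemma 2.** *Let $z$ be $r$ levels below $u$, and put $R_rf(x^u)=E[f(x^z)\mid x^u]$. Then $R_r$ preserves the homogeneous multilinear polynomials of degree $j$, and its $L^2$ norm on them is at most $(\theta^r\sqrt{1+2pr})^j$.*

*Proof.* Call a letter intact if it is never deleted or substituted. In the basis of monomials, the entry of $R_r$ at $(S',S)$ is the probability that the letters in $S'$ are intact and land exactly on $S$. Its sum over $S$ is $\theta^{rj}$.

To sum over $S'$, expose the letters of $x^u$ outwards from the origin. The number of letters generated is a monotone random walk, which spends at most $1+2pr$ steps at any value in expectation. So, given the past, a specified later position receives an intact letter with probability at most $(1+2pr)\theta^r$. The sum over $S'$ is at most the $j$th power of this. The Schur test finishes the proof. □

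From now until Section 4, assume $d\theta^2>1$, and set $\kappa=\max\{\theta,(d\theta^2)^{-1/2}\}<1$.

**Lemma 3.** *Let $EU=0$, and let $f_1$ be the linear part of $f=E[U\mid x]$. For the average over the descendants $r\ge1$ levels below a node,*
$$\|\operatorname{avg}_uU^u\|_m\le C(mr)^2\,\theta^r\big(\|f_1\|_2+\kappa^r\|U\|_m\big).$$

*Proof.* Put $\beta_j=\theta^j\sqrt{m(1+2pj)}$. Then
$$\|R_jf\|_m\le\beta_j\|f_1\|_2+4\beta_j^2\|U\|_m.$$
This is trivial if $\beta_j>1/2$. Otherwise it follows by applying Lemma 2 and hypercontractivity to each degree.

Reveal the strings level by level. The conditional mean of the average starts at $R_rf$. Its increment from level $j$ to level $j+1$ is an average of $d^j$ conditionally independent centered terms, each of norm at most $2\|R_{r-j-1}f\|_m$. The last increment, which reveals everything else, is an average of $d^r$ such terms of norm at most $2\|U\|_m$. Apply (1) to each increment and sum, using $d^{-1/2}\le\kappa\theta$ and $\theta^2\le\kappa\theta$. □

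## 3 Reconstruction Above the Bound

**Basic Idea.** Suppose all subtrees can be aligned with error $\sigma$. We can then pass estimates of waves of wavelength $\ell\gg\sigma$ up the tree by averaging. Lemma 3 shows that averaging damps every error except a linear function of the ancestor's letters. These linear errors could accumulate, because the alignments depend on the data.

We remove them using the insertions and deletions themselves, which erase a wave far from the point of alignment. After many generations only a localized piece of the wave remains, and translates of that piece rebuild a clean wave. Finally, the phase difference between the estimates at two nodes gives a better alignment. We repeat until $\sigma$ is a constant.

**Parameters.** Define the constants
$$c_0=\frac{\log(1/\kappa)}{\log(1/\theta)}\in(0,1],\qquad r_0=\lceil500/c_0\rceil,\qquad E_0=100r_0.$$
Choose $B\ge4$ with $(1-1/(2E_0))^B\le1/(700E_0)$. For a large integer $\Gamma$, set
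$$\ell=\Gamma^{E_0},\qquad \mu=\Gamma^{-100},\qquad \sigma=\mu\ell,\qquad k=\Gamma^9,\qquad \rho=\Gamma^{-c_0/2},$$
$$H=\Big\lfloor\frac{\log\Gamma}{\log(1/\theta)}\Big\rfloor,\qquad q=\Big\lfloor\frac{(\log\Gamma)^B}{300\log\ell}\Big\rfloor.$$
Thus $\theta^{-H}\le\Gamma$, and $q$ and $H$ are polylogarithmic in $\Gamma$.

A quantity is *tiny* if it is $O(\Gamma^{r_0+20}\ell^{-1/20})$. Tiny quantities are $o(\mu^2)$. An event is *negligible* if its probability is at most $\ell^{-200q}$.

By Lemma 1 with $m=\Gamma^{1/5}$, outside a negligible event
$$|\varphi(i)-i|\le\Gamma\sqrt{|i|}\quad\text{and}\quad|a_z(i)-i|\le\Gamma\sqrt{|i|}. \tag{2}$$
This holds simultaneously for $|i|\le\ell^4$, for all nodes within distance $\log^2\ell$ of a given node, and after any shift $T^s$ with $|s|\le\ell^4$.

### 3.1 Warmup: Alignment at a Coarse Scale

An *aligner* for a node $v$ and a depth $r$ takes the leaves below $v$ and a real number $t$. It either fails or outputs numbers $A_u(t)$, one for each descendant $u$ at depth $r$. We require the following.

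1. $\operatorname{avg}_uA_u(t)=t$.
2. The output does not change if all letters are negated.
3. The rule does not depend on where the origins are. If the origin of each leaf $y$ is moved to $s_y$, the output becomes $A_u(t+\bar s_v)-\bar s_u$, where $\bar s_u$ is the mean of $s_y$ below $u$.

Nodes of equal height use the same rule. Property 3 gives
$$A_u(t)\circ T^s=A_u(t+\varphi_v(s))-\varphi_u(a_u(s)). \tag{3}$$

Let $\mathcal A(\Gamma)$ be the following statement. *For every node and every $r\le H$ not exceeding its height, there is an aligner that, with probability at least $1-\exp(-(\log\Gamma)^B)$, satisfies $|A_u(t)-t|\le\sigma$ for all $u$ and all $|t|\le\sigma$.*

**Lemma 4.** *For each depth $h$, the statement $\mathcal A(\Gamma)$ holds for all sufficiently large $\Gamma$.*

*Proof.* In this proof constants may depend on $h$. Let $R$ be a power of 4. For distinct leaves $y,y'$, take $\sqrt R$ consecutive blocks of length $R$ after cut $s$ of $y$, and likewise after cut $s'$ of $y'$. Multiply corresponding block sums, add the products, and divide by $R^{3/2}$. Say that $(s,s')$ *passes at scale $R$* if the result is at least $\theta^{2h}/2$.

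Let $|s|,|s'|\le R^{1.1}$, and condition on the moves and the places of substitutions. The statistic is then a quadratic polynomial in independent signs, with variance $O(R^{-1/2})$. Its mean is $R^{-3/2}$ times the number of letters of the last common ancestor that arrive intact in corresponding blocks.

By Lemma 1, with probability $1-\exp(-R^{\Omega(1)})$ no relevant letter moves by more than $R^{0.9}$. The mean is then zero if $|s-s'|\ge2R$. If $s=s'$, a Chernoff bound shows that it is at least $0.9\,\theta^{2h}$, with failure probability of the same form. By hypercontractivity and a union bound, with probability $1-\exp(-R^{\Omega(1)})$ all these pairs with $s=s'$ pass and all those with $|s-s'|\ge2R$ fail. Assume this for all $R\ge\sigma/16$.

The aligner lists the integer tuples $(s_y)$ with $|\bar s_v-t|\le1$ in which every pair passes at every scale $R\ge\sigma/16$. If the list is finite and non-empty, it takes the lexicographically first tuple and outputs $A_u(t)=t+\bar s_u-\bar s_v$. Otherwise it fails.

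Let $|t|\le\sigma$. The tuple $s_y=\lfloor t\rfloor$ is listed. If a tuple has $\Delta=\max_y|s_y-t|>\sigma-1$, two of its entries differ by at least $\Delta-1$. That pair fails at a scale in $[(\Delta-1)/8,(\Delta-1)/2]$. So the aligner is accurate except with probability $\exp(-\sigma^{\Omega(1)})$. □

In Sections 3.2–3.4 we assume $\mathcal A(\Gamma)$, with $\Gamma$ larger than a constant $\Gamma_0$ that does not depend on $h$.

### 3.2 Passing Estimates up the Tree

Put $\chi(t)=\exp(\mathrm it/\ell)$, and for a square-summable sequence $F$ let
$$X(F)=\sum_aF(a)\chi(-a)x_a.$$
Let $b_L$ be the uniform distribution on $\{0,\dots,L-1\}$, and put $b=b_{\ell^{1.5}}$.

A *probe* at $u$ is a complex function $V(t)$ of the leaves below $u$ and of $t\in\mathbb R$. It changes sign when all letters are negated, and it becomes $V(t+\bar s_u)$ when the origins are moved. Hence $V(t)\circ T^s=V(t+\varphi_u(s))$. Every probe we construct is bounded by $\ell^{20}$, so negligible events contribute $O(\ell^{-20})$ to the norms below. Define
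$$\operatorname{size}(V)=\Big\|\sup_{|t|\le\ell}|V(t)|\Big\|_{4q},\qquad \widetilde V(t)=\ell^{-1.5}\int_0^{\ell^{1.5}}\chi(-s)V(t+s)\,ds.$$

The *value* of $V$ is $[V]=\widetilde V(0)$, which has mean zero. The *response* of a random variable $U$ is the sequence $F$ for which $X(F)$ is the linear part of $E[U\mid x]$. The response of a probe is that of its value.

For a finitely supported sequence $f$, a probe $V$ and a random variable $U$, put
$$(f\star V)(t)=\sum_sf(s)\chi(-s)V(t+s),\qquad f\star U=\sum_sf(s)\chi(-s)\,U\circ T^s.$$
If $U$ has response $F$, then $f\star U$ has response $f*F$.

**Lemma 5.** *Let $\operatorname{size}(V)\le N$ with $N\ge1$, and put $V^*=\sup_{|t|\le\ell^3}|V(t)|$.*

*(a) $\|V^*\|_{4q}\le3N$.*

*(b) $|\widetilde V(t)-\chi(t-t')\widetilde V(t')|\le2|t-t'|\ell^{-1.5}V^*$ for $|t|,|t'|\le\ell^3/2$.*

*(c) If $f$ is supported in $[-L,L]$ with $L\le\ell^2$, and $\sum|f(s)|\le1$, then $\operatorname{size}(f\star V)\le3N$ and $[f\star V]=f\star[V]+O_{4q}(\Gamma N\sqrt L/\ell)$.*

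*Proof.* Under (2), every $|t|\le\ell^3$ is within $\ell$ of some $\varphi(i)$ with $|i|\le2\ell^3$. A maximum over these shifts multiplies the norm by at most $(4\ell^3+1)^{1/(4q)}\le2$. This gives (a). For (b), compare the two intervals of integration. For (c), use (b) and (2) to replace $\widetilde V(s)$ by $\widetilde V(\varphi(s))=[V]\circ T^s$. □

Let $\mathcal M_rU=\theta^{-r}\operatorname{avg}_uU^u$, with the average over the descendants at depth $r$. If $U$ has mean zero and response $F$, then Lemma 3 gives
$$\|\mathcal M_HU\|_m\le\big(\rho\|U\|_m+\Gamma\|F\|\big)/10\qquad(2\le m\le4q). \tag{4}$$
The response of $\mathcal M_rU$ is
$$P_rF(i)=E\big[\chi(-D_i)F(i+D_i)\big],$$
where $D_i$ is the displacement of letter $i$ after $r$ generations, given that it survives. By Lemma 2, $\|P_r\|\le\sqrt{1+2pr}$.

The next lemma says that waves fade with the distance from the origin. Put $w(i)=\exp(-p|i|/\ell^2)$.

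**Lemma 6.** *If $1\le r\le\log^2\ell$ and $G=b_{\ell^{1.4}}*F$, then $P_rG=w^rG+O(\Gamma\ell^{-0.1}\|F\|)$.*

*Proof.* For $i\le0$, the variable $-D_i$ is a sum of $|i|$ independent copies of $W_r-1$. For $i>0$, $D_i$ is a sum of $i-1$ such copies and one further copy conditioned on survival. That conditioning multiplies the $L^m$ norm by at most $(1-p)^{-r/m}$, which is bounded for $m\ge r$. Put $n_1=\ell^{2.5}$.

First let $|i|\le n_1+1$. Then $|D_i|\le\ell^{1.3}$ outside a negligible event. The sequence of consecutive differences of $G$ has norm at most $2\ell^{-1.4}\|F\|$. So replacing $G(i+D_i)$ by $G(i)$ throughout this range costs $O(\ell^{-0.1}\|F\|)$ in norm. Also $E\chi(\pm(W_r-1))=1-pr\ell^{-2}+O(\Gamma\ell^{-3})$, and therefore
$$E\chi(-D_i)=w(i)^r+O(\Gamma\ell^{-1/2}).$$

Now let $i>n_1+1$. Split off from $D_i$ the sum $D'$ of its first $n_1$ terms. Then
$$P_rG(i)=P_rG'(i-n_1),\qquad G'(a)=E\big[\chi(-D')G(a+n_1+D')\big].$$
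The map $F\mapsto G'$ is a convolution. At frequencies of modulus at least $1/(2\ell)$, the kernel $b_{\ell^{1.4}}$ makes its multiplier $O(\ell^{-0.4})$. At the remaining frequencies, the characteristic function of $D'$ makes it $\exp(-\Omega(\sqrt\ell))$. So this range contributes $O(\Gamma\ell^{-0.4}\|F\|)$. The range $i<-n_1-1$ is treated in the same way, and $w^r\le\exp(-p\sqrt\ell)$ on both. □

**Lifting.** Consider a family of at most $\ell$ probes, each of size at most $\ell$. Its *lift* by $r\le H$ generations replaces each member $V$ by
$$V^+(t)=\theta^{-r}\operatorname{avg}_u\widetilde V^u(A_u(t)).$$
If the aligner fails at $t$, or some member would exceed $\ell^{10}$ in modulus, all members are set to zero at $t$. This cutoff is common to the family, so lifting commutes with taking linear combinations of the members. A lift with $r=H$ is *full*.

**Lemma 7.** *Let $V$ be a linear combination of the members, with value $U$, response $F$ and size at most $N$, where $N\ge1$.*

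*(a) There are random numbers $\lambda_{u,s}$, common to the family, with $|\lambda_{u,s}-1|\le C\mu$ and $|\operatorname{avg}_u\lambda_{u,s}-1|\le C\mu^2$, such that*
$$[V^+]=\sum_sb(s)\chi(-s)\,\theta^{-r}\operatorname{avg}_u\lambda_{u,s}\,(U^u\circ T^s)+O_{2q}(\Gamma N\ell^{-1/2}).$$
*In particular, $[V^+]=b\star\mathcal M_rU+O_{2q}(\Gamma\mu N)$.*

*(b) The response of $V^+$ is $w^r(b*F)+O(\Gamma\mu N)$.*

*(c) $\operatorname{size}(V^+)\le7\Gamma N$. For a full lift, $\operatorname{size}(V^+)\le\rho N+\Gamma\|F\|$.*

*Proof.* Outside a negligible event, (2) holds and the aligner is accurate after every shift $T^s$ with $|s|\le\ell^2$. Let $|t|\le\ell^{1.5}$ and $s=\lfloor t\rfloor$. By (3),
$$A_u(t)=\varphi_u(a_u(s))+j_u(t),\qquad|j_u(t)|\le2\sigma,\qquad|\operatorname{avg}_uj_u(t)|=|t-\varphi_v(s)|\le\mu^2\ell.$$
Lemma 5(b) now gives
$$\widetilde V^u(A_u(t))=\chi(j_u(t))\,U^u\circ T^s+O\big(\ell^{-1/2}(V^u)^*\big). \tag{5}$$

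Take $\lambda_{u,s}=\int_s^{s+1}\chi(j_u(t)+s-t)\,dt$, and set it to 1 on the negligible event. Both bounds on $\lambda$ follow by expanding the exponential. By Markov's inequality, the cutoff acts somewhere in this range of $t$ with probability at most $\ell^{-28q}$. By Hölder's inequality its effect is $O_{2q}(\Gamma N\ell^{-7})$. This proves (a).

By (a), the new response is $b*P_rF+O(\Gamma\mu N)$. Lemma 5(b,c) shows that $F=b_{\ell^{1.4}}*F+O(\ell^{-0.1}N)$, so Lemma 6 applies. Exchanging $w^r$ with convolution by $b$ costs $O(r\ell^{-1/2}N)$. This proves (b).

For (c), the cutoff only decreases moduli. By (5), taking the maximum over $|s|\le\ell$ gives $\operatorname{size}(V^+)\le2\|\mathcal M_rU\|_{4q}+O(\Gamma\mu N)$. Now use $\|U\|_{4q}\le3N$ and (4). □

If the sizes stay below $N$, then $j\le2k$ successive full lifts turn a response $F$ into
$$w^{jH}(b^{*j}*F)+O(j\Gamma\mu N). \tag{6}$$

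At a leaf the string is known, so we may use the *leaf probe* $V(t)=\chi(t-\lfloor t\rfloor)\,X(F)\circ T^{\lfloor t\rfloor}$. Its value is $X(b*F)$ and its size is $O(\sqrt q\,\|F\|)$.

### 3.3 Keeping Estimates Alive

The error in (6) grows with $j$. We now show how to reset it. Put
$$s_0=\frac{\ell^2}{pkH},\qquad S=2\lceil\Gamma s_0/2\rceil,\qquad K(a)=\max\{0,\,1-|a|/S\}.$$
Then $w(a)^{kH}=e^{-|a|/s_0}$ and $\sqrt S/\ell\le\Gamma^{-4}$.

Let $\Omega$ be the set of $\eta\in(2\pi/S)\mathbb Z$ with $|\eta|\le\ell^{-1.6}$. The sequences $e_\eta(a)=S^{-1/2}e^{\mathrm i\eta a}$ are orthonormal on any $S$ consecutive integers. For $c\in\mathbb C^\Omega$, write $e_c=\sum_\eta c_\eta e_\eta$, and use the same convention for other objects indexed by $\Omega$.

**Definition 1.** *A family of probes $(V_\eta)_{\eta\in\Omega}$ with responses $F_\eta$ is a* bank *if, for every unit vector $c$,*
$$\operatorname{size}(V_c)\le\Gamma^3\qquad\text{and}\qquad\|F_c-Ke_c\|\le\Gamma^{-3/4}.$$

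**Lemma 8.** *There is a bank at every height $r+jkH$ with $0\le r<H$ and $j\ge0$.*

*Proof.* For $j=0$, take the leaf probes of $Ke_\eta$ and, if $r>0$, lift them by $r$ generations. Convolution by $b$ changes $Ke_c$ by $O(\ell^{-0.1})$, and $1-w^r=O(\Gamma/k)$ on the support of $K$. So Lemma 7 gives a bank.

Now take a bank and apply $k$ full lifts, obtaining probes $V'_\eta$. By Lemma 7 and induction, for unit $c$ the responses have norm at most 2 and the sizes stay below $\Gamma^3$. At the end, $\operatorname{size}(V'_c)\le4\Gamma$. By (6), $V'_c$ has response $G_c+O(\Gamma^{13}\mu)$, where
$$G_\eta=w^{kH}(b^{*k}*F_\eta)=w^{kH}(Ke_\eta+\varepsilon_\eta),\qquad\|\varepsilon_\eta\|\le2\Gamma^{-3/4}.$$
Write $G_\eta=\gamma_\eta e_\eta$, so that
$$\gamma_\eta(a)=e^{-|a|/s_0}\big(K(a)+\sqrt S\,e^{-\mathrm i\eta a}\varepsilon_\eta(a)\big).$$
By Cauchy–Schwarz, $m_\eta=\sum_a\gamma_\eta(a)=2s_0(1+O(\Gamma^{-1/4}))$.

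The new bank is
$$V''_\eta=f_\eta\star V'_\eta,\qquad f_\eta(s)=K(s)e^{\mathrm i\eta s}/m_\eta.$$
The numbers $m_\eta$ are deterministic, so these are probes. For a unit vector $c$,
$$V''_c(t)=\sum_sK(s)\chi(-s)V'_{c(s)}(t+s),\qquad c(s)_\eta=c_\eta e^{\mathrm i\eta s}/m_\eta.$$
Here $\|c(s)\|\le1/s_0$ and $\sum_sK(s)=S=O(\Gamma s_0)$. Apply Lemma 5(c) to each term. This shows that $\operatorname{size}(V''_c)=O(\Gamma^2)$ and that the response of $V''_c$ is
$$\sum_\eta c_\eta\,f_\eta*G_\eta+O\big(\Gamma^3\sqrt S/\ell+\Gamma^{14}\mu\big).$$
The error term is $O(1/\Gamma)$.

By the choice of $m_\eta$, the main term differs from $Ke_c$ by
$$\sum_a\big(K(\cdot-a)-K\big)\sum_\eta\frac{c_\eta\gamma_\eta(a)}{m_\eta}\,e_\eta.$$
The factor $K(\cdot-a)-K$ is bounded by $|a|/S$ and supported on four intervals of length $S$. By orthonormality, this difference has norm at most
$$\frac C{s_0S}\sum_a|a|e^{-|a|/s_0}\Big(1+\sqrt S\Big(\sum_\eta|c_\eta\varepsilon_\eta(a)|^2\Big)^{1/2}\Big)=O\Big(\frac{s_0}S+\sqrt{\frac{s_0}S}\,\Gamma^{-3/4}\Big)=O(1/\Gamma).$$
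So the total error is again below $\Gamma^{-3/4}$. □

### 3.4 Refining the Alignment

The waves in a bank are too long to locate a cut precisely, so we combine them into short packets. Put $M=\ell^{0.1}$. Divide $\{1,\dots,\ell^{1.9}\}$ into $M$ intervals of length $\ell^{1.8}$, and let $g_1,\dots,g_M$ be their indicators, scaled to unit norm. Set
$$\mathbf X=(X(g_\nu))_{\nu\le M},\qquad\langle\mathbf G,\mathbf G'\rangle=\frac1M\sum_\nu G_\nu\overline{G'_\nu}.$$
Error bounds for vectors apply to each coordinate.

**Lemma 9.** *Let $u$ and $z$ be nodes at distance $D\le\log^2\ell$. Let $\mathbf G$ be a function of $x^u$ or, if $z$ is not a descendant of $u$, of the configuration at $u$. Then*
$$\langle\mathbf G,\mathbf X^z\rangle=\theta^D\langle\mathbf G,\mathbf X^u\rangle+O_q\big(\Gamma^2\ell^{-1/20}\max_\nu\|G_\nu\|_{2q}\big).$$

*Proof.* Consider one step $z_1\to z_2$ on the path from $u$ to $z$. Given $x^{z_1}$ and $\mathbf G$, the positive half of $x^{z_2}$ is a trace of the positive half of $x^{z_1}$. For an upward step this uses reversibility.

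In $X(g_\nu)^{z_2}$, give each letter the coefficient of the letter that generated it. Under (2), the phases change by $O(\Gamma\ell^{-1/20})$, and $O(\Gamma\ell^{0.95})$ letters enter or leave the interval. Given the moves, the letters of $x^{z_2}$ are independent signs. So the change is $O_{2q}(\sqrt q\,\Gamma\ell^{-1/20})$.

The modified sum is $\sum_ig_\nu(i)\chi(-i)\xi_i$, where $\xi_i$ is the sum of the letters generated by letter $i$. Given $x^{z_1}$ and $\mathbf G$, the $\xi_i$ are independent, with means $\theta x^{z_1}_i$ and exponential tails. By (1), replacing them by their means changes the inner product by $O_q(q^{3/2}M^{-1/2}\max_\nu\|G_\nu\|_{2q})$. Sum these errors along the path. □

**Lemma 10.** *At every height there are probes $Z_1,\dots,Z_M$ of size at most $9\Gamma^3$ whose vector of values $\mathbf U$ has the following properties.*

*(a) $\mathbf U=\mathcal M_r\mathbf X+O_{2q}(\Gamma^{14}\mu)$ for some $0\le r\le r_0H$.*

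*(b) $\langle\mathbf U,\mathbf X\rangle=\tau+O_q(\mu^2)$, where $\tau=1+o(1)$ is a number depending only on the height.*

The error in (b) is of second order in $\mu$. This is what will improve the alignment.

*Proof.* We first obtain the right responses. Suppose the height is at least $kH$. By Lemma 8, it is reached from a bank by between $k$ and $2k$ full lifts.

Let $J=(-S/2,S/2]$, and let $\Pi$ be the orthogonal projection onto the span of the $e_\eta1_J$ with $\eta\in\Omega$. Since $K\ge1/2$ on $J$,
$$\operatorname{Re}\sum_{a\in J}F_c(a)\overline{e_c(a)}\ge\big(\tfrac12-\Gamma^{-3/4}\big)\|c\|^2.$$
So $c\mapsto\Pi F_c$ is invertible. For each $\nu$, choose $c$ with $\Pi F_c=\Pi g_\nu$ and $\|c\|\le3$.

On $J$, the sequence $F_c-g_\nu$ contains only frequencies of modulus greater than $\ell^{-1.6}$. Convolution with $b_{\ell^{1.7}}$ multiplies those by $O(\ell^{-0.1})$, and it changes $g_\nu$ by $O(\ell^{-1/20})$. Hence $b_{\ell^{1.7}}\star V_c$ has size at most $9\Gamma^3$. Its response is the sum of $g_\nu$, a tiny error, and a sequence of norm $O(1)$ supported on $|a|>S/4$.

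Lift this family of $M$ probes to the required height. In (6), the last of the three terms stays supported on $|a|>S/5$. After $k/2$ lifts it has been multiplied by at most $e^{-\Gamma/10}$. The term $g_\nu$ changes by a tiny amount. So during the last $r_0$ lifts the responses are
$$g_\nu+O(\Gamma^{13}\mu). \tag{7}$$

If the height is below $kH$, start instead from the leaf probes of the $g_\nu$. Apply at most one short lift and then fewer than $k$ full lifts. In this case (7) holds throughout.

For now, assume that there are at least $r_0$ full lifts. Let $\mathbf U_0$ be the vector of values before the last $r_0$ of them, and let $\mathbf U_1,\dots,\mathbf U_{r_0}$ be the subsequent vectors.

*Part (a).* Put $\boldsymbol\Delta_j=\mathbf U_j-\mathcal M_{jH}\mathbf X$. For $0\le s<\ell^{1.5}$ and a descendant $z$ at depth at most $r_0H$,
$$\chi(-s)\,X(g_\nu)^z\circ T^s=\chi(a_z(s)-s)\,X\big(g_\nu(\cdot-a_z(s))\big)^z=X(g_\nu)^z+O_{2q}(\Gamma\ell^{-0.15}).$$
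Here we used (2) and the independence of $x^z$ from $a_z(s)$. Thus $b\star{}$ changes $\mathcal M_{jH}\mathbf X$ by a tiny amount, and Lemma 7(a) gives
$$\boldsymbol\Delta_{j+1}=b\star\mathcal M_H\boldsymbol\Delta_j+O_{2q}(\Gamma^4\mu).$$
By Lemma 6, $P_{jH}g_\nu-g_\nu$ is tiny. So by (7), the coordinates of $\boldsymbol\Delta_j$ have responses of norm $O(\Gamma^{13}\mu)$. Now (4) gives
$$\|\boldsymbol\Delta_{j+1}\|_{2q}\le\rho\|\boldsymbol\Delta_j\|_{2q}+O(\Gamma^{14}\mu).$$
Since $\|\boldsymbol\Delta_0\|_{2q}=O(\Gamma^3)$ and $\rho^{r_0}\le\Gamma^{-250}$, part (a) follows.

*Part (b).* Put $Y_j=\langle\mathbf U_j,\mathbf X\rangle$ and $\tau_j=EY_j$. By (7), $\tau_j=1+o(1)$. Expand $\mathbf U_{j+1}$ by Lemma 7(a). In the term indexed by $s$, replace $\mathbf X$ by $\chi(-s)\mathbf X\circ T^s$ and apply Lemma 9. Up to an error with tiny $L^q$ norm,
$$Y_{j+1}=\sum_sb(s)\operatorname{avg}_u\lambda_{u,s}\,(Y_j^u\circ T^s).$$
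Write
$$\lambda Y=\lambda\tau_j+(Y-\tau_j)+(\lambda-1)(Y-\tau_j).$$
The first term averages to $\tau_j+O(\mu^2)$. By Lemma 3, the average of the second has norm at most $(\rho/10)\|Y_j-\tau_j\|_q$. The third has norm $O(\mu)\|Y_j-\tau_j\|_q$. Therefore
$$\|Y_{j+1}-\tau_{j+1}\|_q\le2\|Y_{j+1}-\tau_j\|_q\le\rho\|Y_j-\tau_j\|_q+O(\mu^2).$$
Since $\|Y_0\|_q\le\Gamma^4$, part (b) follows.

If there are fewer than $r_0$ full lifts, run both recursions from the leaves. There both errors are tiny, since $\langle\mathbf X,\mathbf X\rangle$ is an average of $M$ independent variables of mean 1. A short lift multiplies these errors by $O(\Gamma)$ and adds the same terms as a full lift. So the conclusions are unchanged. □

**Lemma 11.** *If $\Gamma\ge\Gamma_0$, then $\mathcal A(\Gamma)$ implies $\mathcal A(\Gamma')$ for $\Gamma'=\lceil\Gamma^{1-1/E_0}\rceil$.*

*Proof.* Let $u\ne u'$ be descendants of $v$ at the same depth, which is at most $H$, and let $D\le2H$ be their distance. Let $\mathbf U,\mathbf U'$ be their vectors from Lemma 10, and let $\mathbf I,\mathbf I'$ be the approximations in part (a). Then
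$$\langle\mathbf U,\mathbf U'\rangle=\langle\mathbf U,\mathbf I'\rangle+\langle\mathbf I,\mathbf U'\rangle-\langle\mathbf I,\mathbf I'\rangle+\langle\mathbf U-\mathbf I,\mathbf U'-\mathbf I'\rangle.$$
The vector $\mathbf I'$ is a rescaled average of $\mathbf X^z$ over nodes $z$ outside the subtree of $u$, and symmetrically for $\mathbf I$. By Lemmas 9 and 10(b), the first three inner products are $\theta^D\tau$, $\theta^D\bar\tau$ and $\theta^D$, each up to $O_q(\mu^2)$. For the third we apply Lemma 9 twice, arriving at $\langle\mathbf X^u,\mathbf X^u\rangle$. The fourth is $O_q(\Gamma^{28}\mu^2)$. Hence
$$\theta^{-D}\langle\mathbf U,\mathbf U'\rangle=2\operatorname{Re}\tau-1+O_q(\Gamma^{30}\mu^2). \tag{8}$$
The main term is real and close to 1.

When the old aligner does not fail, define
$$\delta_{uu'}(t)=\ell\arg\big\langle\widetilde{\mathbf Z}^u(A_u(t)),\widetilde{\mathbf Z}^{u'}(A_{u'}(t))\big\rangle,\qquad A'_u(t)=A_u(t)-\operatorname{avg}_{u'}\delta_{uu'}(t).$$
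We take $\arg$ in $(-\pi,\pi)$ and set it to zero on the real axis. Then $\delta$ is antisymmetric, so $A'$ has property 1 of an aligner. Properties 2 and 3 are inherited.

Suppose the old aligner is accurate, and let $|t|\le\sigma$. By Lemma 5(b), the inner product defining $\delta_{uu'}$ equals $\chi(A_u(t)-A_{u'}(t))\langle\mathbf U,\mathbf U'\rangle$, up to an error whose supremum over $t$ has tiny $L^q$ norm. There are $\Gamma^{O(1)}$ pairs $u,u'$. So by (8) and Markov's inequality, except with probability $\Gamma^{-q/2}$ in total,
$$\delta_{uu'}(t)=A_u(t)-A_{u'}(t)+O(\Gamma^{31}\mu^2\ell)$$
for all pairs and all $|t|\le\sigma$. On this event $A'_u(t)=t+O(\Gamma^{-69}\sigma)$.

The accuracy required by $\mathcal A(\Gamma')$ lies between $\sigma/\Gamma$ and $\sigma$, and its value of $H$ is no larger than ours. Finally, by the choice of $B$,
$$\Gamma^{-q/2}\le\exp\big(-(\log\Gamma)^B/(700E_0)\big)\le\exp\big(-(\log\Gamma')^B\big).\qquad\square$$

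**Corollary 1.** *For every $\Gamma_*\ge\Gamma_0$ and every depth $h$, the statement $\mathcal A(\Gamma)$ holds for some $\Gamma\in[\Gamma_*,\Gamma_*^2]$.*

*Proof.* Start from Lemma 4, and apply Lemma 11 until the next value would fall below $\Gamma_*$. □

### 3.5 Linear Information

**Theorem 1.** *For the balanced channel of Section 2 with $d\theta^2>1$, there is a constant $L_0$ such that $I_h(n)\ge\lfloor n/L_0\rfloor$ for all $n$ and $h$.*

*Proof.* Take $\Gamma\in[\Gamma_0,\Gamma_0^2]$ from Corollary 1, and take the probes of Lemma 10 at the root. Put $L=\ell^{1.9}$ and $n'=\lfloor n/L\rfloor$. Let $x=x_1\cdots x_n$ be the root string and let $\mathcal Y$ denote the leaves.

We temporarily supply the side information $\Phi=(\lfloor\varphi(jL)\rfloor)_{0\le j<n'}$. Its increments are non-negative integers of mean at most $L+1$. So its entropy is at most $3n'\log\ell$.

From $(\mathcal Y,\Phi)$ we compute $V_{j,\nu}=\widetilde Z_\nu(\lfloor\varphi(jL)\rfloor)$. By Lemma 5 and stationarity, $V_{j,\nu}=U_\nu\circ T^{jL}+O_2(\Gamma^3/\ell)$. For $1\le a\le L$, define
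$$\zeta_{jL+a}=\operatorname{Re}\sum_\nu V_{j,\nu}\,g_\nu(a)\chi(a).$$
Lemma 10 gives
$$E\sum_i\zeta_ix_i\ge n'M/2,\qquad E\sum_i\zeta_i^2\le n'M\Gamma^8.$$

Apply the variational formula for relative entropy to the posterior law of $x$, using $\log\cosh t\le t^2/2$. For every $\beta>0$,
$$I(x;\mathcal Y,\Phi)\ge\beta\,E\sum_i\zeta_ix_i-\frac{\beta^2}2E\sum_i\zeta_i^2.$$
Take $\beta=1/(2\Gamma^8)$ and subtract the entropy of $\Phi$. Since $M=\Gamma^{10r_0}$,
$$I(x;\mathcal Y)\ge n'\Big(\frac M{8\Gamma^8}-3\log\ell\Big)\ge n'.$$
The two-sided leaves can be simulated from the finite ones, so $I_h(n)\ge n'$. Finally, $L\le\Gamma_0^{4E_0}$ for every $h$. □

**Theorem 2.** *Under the same hypotheses, for every $\varepsilon>0$ there is a constant $\sigma_\varepsilon$ with the following property. For all $n$ and $h$ there is a randomized rule that, given the leaves and the number $\varphi(i)$ for any fixed root cut $0\le i\le n$, estimates $\varphi_u(a_u(i))$ for every child $u$ of the root. With probability at least $1-\varepsilon$, all the errors are at most $\sigma_\varepsilon$.*

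*Proof.* Apply Corollary 1 with $\exp(-(\log\Gamma_*)^B)\le\varepsilon$. Attach simulated flanks and output $A_u(\varphi(i))$. By (3), the errors have the same joint law as the numbers $A_u(0)$. □

## 4 Below the Bound

**Theorem 3.** *For the balanced channel of Section 2 with $d\theta^2<1$, there are constants $\beta<1$ and $C$ such that $I_h(n)\le\beta^hn+C$ for all $n$ and $h$.*

*Proof.* We return to finite strings. Let $x'$ be the string at one child of the root, and let $\mathcal Y'$ denote the leaves below that child. The $d$ subtrees are independent given $x$, so $I_h(n)\le d\,I(x;\mathcal Y')$.

Let $N$ be the length of $x'$ and let $N_c$ be the number of copy moves. These are independent of $x$, so conditioning on them can only increase the information. Let $\psi(m)$ be the relative entropy of a sign of mean $m$ with respect to a uniform sign. It is a power series in $m^2$ with non-negative coefficients, so $\psi(tm)\le t^2\psi(m)$ for $0\le t\le1$. Put
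$$m_j=E[x'_j\mid x'_{<j},\mathcal Y',N],\qquad\delta_j=E[\psi(m_j)\mid N].$$
Then $\delta_j\le1$ and $\sum_j\delta_j=I_{h-1}(N)$. Set $m_j=\delta_j=0$ for $j>N$.

Apply the chain rule to $x_1,\dots,x_n$. In the $i$th term, also reveal the numbers of insertions in all gaps and which of the first $i-1$ letters were deleted. This determines the position $j(i)$ that letter $i$ occupies if it is copied. It also determines the conditional probability $\pi_i$ of a copy, namely the fraction of copied letters among $i,\dots,n$. Reveal $x'_{<j(i)}$ as well. The conditional mean of $x_i$ is then $(1-\alpha)\pi_im_{j(i)}$, so
$$I(x;\mathcal Y')\le(1-\alpha)^2\,E\sum_i\pi_i^2\,\delta_{j(i)}.$$

Fix $\varepsilon>0$. By a Chernoff bound, the expected number of $i$ with $\pi_i>1-p+\varepsilon$ is bounded. Moreover, $E\sum_i\pi_i\delta_{j(i)}$ is the expected sum of $\delta_j$ over the positions of $x'$ produced by copy moves.

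Given $N$, $N_c$ and the last move, the other moves are in uniformly random order. So each position $j<N$ is a copy with probability at most $N_c/N$. This ratio exceeds $1-p+\varepsilon$ with probability $e^{-\Omega(n)}$, and in that case the sum is at most $n$. Therefore
$$I_h(n)\le\beta\,E\,I_{h-1}(N)+C',\qquad\beta=d(1-\alpha)^2(1-p+\varepsilon)^2.$$
Choose $\varepsilon$ so that $\beta<1$. Since $EN=n$ and $I_0(n)\le n$, induction gives $I_h(n)\le\beta^hn+C'/(1-\beta)$. □
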